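# AN ELEMENTARY PROOF OF THE EQUIVALENCE OF SOME DUAL PROBLEMS IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Boţ and Wanka showed that four duals of a finite-dimensional convex multiobjective problem have the same image set, provided that a Slater point lies in the relative interior of the domain of each objective function. We prove this theorem directly from the definitions.

All the multipliers come from one short lemma, which removes linear equations one at a time by placing a real number between two families of quotients. No separation theorem, scalar duality theorem or formula for the conjugate of a sum is used.

Under the same assumptions we also recover the equality of the sets of maximal elements of all six duals of Boţ and Wanka.

Keywords: Multiobjective duality; Fenchel–Lagrange dual; Image sets; Maximal elements

Mathematics Subject Classification: 49N15, 90C25, 90C29

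## 1 Preliminaries

This note gives a simpler proof of the main result of Boţ and Wanka [1], their Theorem 3.3. The primal problem is

$$(P)\quad \underset{x\in\mathcal A}{\text{v-min}}\ f(x),\qquad \mathcal A=\{x\in\mathbb R^n: g(x)\leqq_K 0\}.$$

The components $f_1,\dots,f_m:\mathbb R^n\to\overline{\mathbb R}$ of $f$ are proper, $g$ maps $\mathbb R^n$ to $\mathbb R^k$, and $K\subseteq\mathbb R^k$ is a closed convex cone with nonempty interior. We write $z\leqq_K z'$ for $z'-z\in K$ and put $K^*=\{q: q^Tc\ge0\ \forall c\in K\}$. The assumptions of [1] are the following.

$(A_f)$ Each $f_i$ is convex, and $\bigcap_{i=1}^m \operatorname{ri}(\operatorname{dom}f_i)\ne\emptyset$.

$(A_g)$ For all $x,y\in\mathbb R^n$ and $t\in[0,1]$, one has $g((1-t)x+ty)\leqq_K(1-t)g(x)+tg(y)$.

$(A_{CQ})$ Some $x'\in\bigcap_{i=1}^m \operatorname{ri}(\operatorname{dom}f_i)$ satisfies $g(x')\in-\operatorname{int}K$.

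The dual variables are $\lambda\in\operatorname{int}\mathbb R^m_+$, $p=(p_1,\dots,p_m)\in(\mathbb R^n)^m$ and $q\in K^*$. Throughout, $s=\sum_i\lambda_ip_i$, the conjugate of a function $h$ is $h^*(v)=\sup_x[v^Tx-h(x)]$, and $\chi_{\mathcal A}$ equals $0$ on $\mathcal A$ and $+\infty$ elsewhere.

We consider the image sets of four duals from [2]. Each consists of the vectors $d\in\mathbb R^m$ that satisfy the corresponding inequality for some choice of the dual variables:

$$
\begin{aligned}
D_{FL}:&\quad \lambda^Td\le-\sum_i\lambda_if_i^*(p_i)-(q^Tg)^*(-s),\\
D_F:&\quad \lambda^Td\le-\sum_i\lambda_if_i^*(p_i)-\chi_{\mathcal A}^*(-s),\\
D_L:&\quad \lambda^Td\le\inf_{x\in\mathbb R^n}[\lambda^Tf(x)+q^Tg(x)],\\
D_P:&\quad \lambda^Td\le\inf_{x\in\mathcal A}\lambda^Tf(x).
\end{aligned}\tag{1.1}
$$

The theorem says that these sets coincide under $(A_f)$, $(A_g)$ and $(A_{CQ})$.

The proof in [1] treats three equalities separately. It invokes the scalar strong duality theorem of [2] twice. It also uses the formula for the relative interior of an intersection, Fenchel's duality theorem and the formula for the conjugate of a sum (see [3, Theorems 6.5, 31.1 and 16.4]).

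One can instead appeal once to scalar Fenchel–Lagrange duality, or to the perturbation theory behind it (see [2], [4], [5]). This moves the work into the cited theorem, whose usual proof needs a separation theorem and an argument excluding a vertical hyperplane. The proof below needs neither step. It is complete in Section 2 and Theorem 3.1, and it relies on no cited result.

The ideas we combine are classical. Replacing a variable by several copies linked by equations is the usual passage from Lagrange to Fenchel duality (cf. Magnanti [6]), and it corresponds to the Fenchel–Lagrange perturbation of [4]. Lemma 2.2 is a form of the known multiplier rule for linear equations (cf. [3, Section 28]). Its proof adapts the one-dimensional extension step of the Hahn–Banach theorem, which goes back to Helly [7].

Among related approaches, Borwein and Lewis [8, Section 3.1] construct subgradients one coordinate at a time from directional derivatives. Simons [9] derives multiplier rules from a version of the Hahn–Banach theorem. Cuong and Tran [10] treat duality without topology, using separation and core conditions. Our contribution is the short direct proof, not the statements.

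## 2 The inclusions between the image sets and a multiplier lemma

Let $X=\operatorname{dom}f_1\times\dots\times\operatorname{dom}f_m$, with elements $u=(u_1,\dots,u_m)$. Given $\lambda$ and $p$, put

$$a(x):=\inf_{u\in X}\sum_i\lambda_i\big[f_i(u_i)+p_i^T(x-u_i)\big]=s^Tx-\sum_i\lambda_if_i^*(p_i).\tag{2.1}$$

The equality holds because the $u_i$ vary independently. The function $a$ is either affine or identically $-\infty$. By the definition of the conjugate, the conditions (1.1) read as follows, where for $D_F$ we assume $\mathcal A\neq\emptyset$:

$$
\begin{aligned}
D_{FL}:&\quad \lambda^Td\le a(x)+q^Tg(x)&&\forall x\in\mathbb R^n,\\
D_F:&\quad \lambda^Td\le a(x)&&\forall x\in\mathcal A,\\
D_L:&\quad \lambda^Td\le \lambda^Tf(x)+q^Tg(x)&&\forall x\in\mathbb R^n,\\
D_P:&\quad \lambda^Td\le \lambda^Tf(x)&&\forall x\in\mathcal A.
\end{aligned}\tag{2.2}
$$

PROPOSITION 2.1 *One has $D_{FL}\subseteq D_L\subseteq D_P$. If $\mathcal A\ne\emptyset$, then also $D_{FL}\subseteq D_F\subseteq D_P$.*

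*Proof* We have $a(x)\le\lambda^Tf(x)$: if the right side is finite, take every $u_i=x$ in (2.1). Also $q^Tg(x)\le0$ for $x\in\mathcal A$. The inclusions now follow from (2.2). □

The reverse inclusion rests on the next lemma.

LEMMA 2.2 *Let $W$ be a convex subset of a real vector space, let $\psi:W\to\mathbb R$ be convex, and let $T=(\ell_1,\dots,\ell_N)$ be a linear map from that space to $\mathbb R^N$. Assume that*

$$\text{for each }w\in W\text{ there are }\tilde w\in W\text{ and }\varepsilon>0\text{ with }T\tilde w=-\varepsilon Tw.\tag{2.3}$$

*If $\psi\ge0$ on $W\cap\ker T$, then there is $y\in\mathbb R^N$ such that $\psi\ge\sum_{j=1}^Ny_j\ell_j$ on $W$.*

*Proof* We use induction on $N$, the case $N=0$ being trivial. Write $\ell=\ell_N$. The convex set $W_0=W\cap\ker\ell$ inherits (2.3), since $\ell(w)=0$ forces $\ell(\tilde w)=0$. By induction there are $y_1,\dots,y_{N-1}$ such that the convex function $G=\psi-\sum_{j<N}y_j\ell_j$ is nonnegative on $W_0$.

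If $W_0=W$, take $y_N=0$. Otherwise, by (2.3), $\ell$ takes both signs on $W$. For any $v,w\in W$ with $\ell(v)<0<\ell(w)$, the convex combination

$$\frac{\ell(w)\,v-\ell(v)\,w}{\ell(w)-\ell(v)}$$

lies in $W_0$. Convexity of $G$ gives $\ell(w)G(v)-\ell(v)G(w)\ge0$, that is,

$$\frac{G(v)}{\ell(v)}\le\frac{G(w)}{\ell(w)}.$$

Let $y_N$ be the supremum of the quotients on the left. It is finite and is at most every quotient on the right. Hence $G\ge y_N\ell$ wherever $\ell\ne0$ on $W$, and on $W_0$ this inequality is already known. □

*Example 2.1* Condition (2.3) cannot be omitted. For $W=[0,+\infty)$, $\psi(w)=-\sqrt w$ and $Tw=w$, the other hypotheses hold, but no $y$ satisfies $-\sqrt w\ge yw$ on $W$.

## 3 The equality of the sets $D_{FL}$, $D_F$, $D_L$ and $D_P$

THEOREM 3.1 ([1, Theorem 3.3]) *Under $(A_f)$, $(A_g)$ and $(A_{CQ})$, one has*

$$D_{FL}=D_L=D_F=D_P.$$

*Proof* Since $x'\in\mathcal A$, Proposition 2.1 leaves only $D_P\subseteq D_{FL}$ to be shown. Take $d\in D_P$ with a corresponding $\lambda$, and define

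$$
\begin{aligned}
W&=\{(x,u,z)\in\mathbb R^n\times X\times\mathbb R^k:\ g(x)\leqq_K z\},\\
\psi(x,u,z)&=\sum_i\lambda_if_i(u_i)-\lambda^Td,\\
T(x,u,z)&=\big(\lambda_1(u_1-x),\dots,\lambda_m(u_m-x),\,-z\big).
\end{aligned}
$$

By $(A_f)$ and $(A_g)$, both $W$ and $\psi$ are convex. On $W\cap\ker T$ we have $u_1=\dots=u_m=x\in\mathcal A$, so $\psi\ge0$ there.

To verify (2.3), put $w'=(x',(x',\dots,x'),0)\in\ker T$. For $w=(x,u,z)\in W$ and $0<\varepsilon<1$, let

$$\tilde w=(\tilde x,\tilde u,\tilde z)=w'+\varepsilon(w'-w).$$

Then $T\tilde w=-\varepsilon Tw$. The point $\tilde u_i$ lies in the affine hull of $\operatorname{dom}f_i$ and tends to $x'\in\operatorname{ri}(\operatorname{dom}f_i)$ as $\varepsilon\to0$. Thus $\tilde u\in X$ for small $\varepsilon$. Since $\tilde x=(1-\varepsilon)x'+\varepsilon(2x'-x)$ and $\tilde z=-\varepsilon z$, assumption $(A_g)$ gives

$$g(\tilde x)-\tilde z\ \leqq_K\ (1-\varepsilon)g(x')+\varepsilon g(2x'-x)+\varepsilon z.$$

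The right side tends to $g(x')\in-\operatorname{int}K$, so it belongs to $-K$ for small $\varepsilon$. Therefore $\tilde w\in W$ for small $\varepsilon$, and (2.3) holds.

Lemma 2.2 now yields a vector $y=(p_1,\dots,p_m,q)$ such that

$$\lambda^Td\le\sum_i\lambda_i\big[f_i(u_i)+p_i^T(x-u_i)\big]+q^Tz\qquad\forall(x,u,z)\in W.\tag{3.1}$$

For $c\in K$ and $t>0$ we may replace $z$ by $z+tc$. Letting $t\to+\infty$ shows that $q^Tc\ge0$, so $q\in K^*$. Finally, put $z=g(x)$ in (3.1) and take the infimum over $u\in X$. This gives $\lambda^Td\le a(x)+q^Tg(x)$ for all $x\in\mathbb R^n$, that is, $d\in D_{FL}$. □

*Remark 3.1* The coefficient of the objective function stays equal to $1$ throughout, so there is no degenerate multiplier to exclude. Interiors and relative interiors enter only through their definitions. The proof uses neither the closedness of $K$ nor any continuity property of convex functions.

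The two partial equalities of [1], which are steps in the proof given there, were not needed above. Each follows, under its original assumptions, by deleting one group of variables from our argument.

THEOREM 3.2 ([1, Theorems 3.1 and 3.2])

(a) *Under $(A_g)$ and $(A_{CQ})$, one has $D_{FL}=D_F$.*

(b) *Under $(A_f)$ and $(A_g)$, one has $D_{FL}=D_L$.*

*Proof* In both cases Proposition 2.1 supplies one inclusion.

(a) Take $d\in D_F$ with corresponding $\lambda$ and $p$. Since $a(x')\ge\lambda^Td$, the function $a$ is affine. Use

$$W=\{(x,z):g(x)\leqq_K z\},\qquad \psi(x,z)=a(x)-\lambda^Td,\qquad T(x,z)=-z.$$

By (2.2), $\psi\geq 0$ on $W\cap\ker T$. The argument above for $(\tilde x,\tilde z)$ gives (2.3). Lemma 2.2 yields $q$ with $\lambda^Td\le a(x)+q^Tz$ on $W$. As before $q\in K^*$, and taking $z=g(x)$ gives $d\in D_{FL}$.

(b) Take $d\in D_L$ with corresponding $\lambda$ and $q$. On $W=\mathbb R^n\times X$ use

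$$\psi(x,u)=\sum_i\lambda_if_i(u_i)+q^Tg(x)-\lambda^Td,\qquad T(x,u)=\big(\lambda_i(u_i-x)\big)_{i=1}^m.$$

Since $q\in K^*$, the function $\psi$ is convex, and by (2.2) it is nonnegative on $W\cap\ker T$. The argument above for $\tilde u$, with any $x'\in\bigcap_i\operatorname{ri}(\operatorname{dom}f_i)$, gives (2.3). Apply Lemma 2.2 to obtain $p$, and take the infimum over $u$. Then $\lambda^Td\le a(x)+q^Tg(x)$ for all $x$, so $d\in D_{FL}$. □

## 4 The maximal elements of the six image sets

In [1, (3.8)], the main theorem is combined with a result of [2] to compare the maximal elements of six duals. We prove this consequence too, so that it does not depend on [2].

Put $\Lambda=\sum_i\lambda_i$ and

$$\sigma(q,v)=(q^Tg)^*(v)=\sup_x\,[v^Tx-q^Tg(x)].$$

As a supremum of linear functions of $(q,v)$, the function $\sigma$ is sublinear, and $\sigma(0,0)=0$.

Let $\mathcal F$ be the set of maps $\alpha:\operatorname{int}\mathbb R^m_+\to\mathbb R^m_+$ with $\lambda^T\alpha(\lambda)=1$ for all $\lambda$. The image sets $D_1$ and $D_\alpha$, $\alpha\in\mathcal F$, of the remaining duals consist of the vectors with components

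$$
\begin{aligned}
D_1:&\quad d_j=-f_j^*(p_j)-\sigma(q,-s/\Lambda)+t_j,&& q\in K^*,\\
D_\alpha:&\quad d_j=-f_j^*(p_j)-\sigma(q_j,-\alpha_j(\lambda)s)+t_j,&& q_j\in\mathbb R^k,\ \ \sum_i\lambda_iq_i\in K^*.
\end{aligned}
$$

Here $\lambda$ and $p$ are as before, and $t\in\mathbb R^m$ satisfies $\lambda^Tt=0$. For $S\subseteq\mathbb R^m$, let $\operatorname{vmax}S$ be the set of its maximal elements in the componentwise order. Since maximality is taken in $\mathbb R^m$, we retain only the finite vectors in $D_1$ and $D_\alpha$.

THEOREM 4.1 ([1, (3.8)]) *Under $(A_f)$, $(A_g)$ and $(A_{CQ})$, for every $\alpha\in\mathcal F$,*

$$\operatorname{vmax}D_1=\operatorname{vmax}D_\alpha=\operatorname{vmax}D_{FL}=\operatorname{vmax}D_F=\operatorname{vmax}D_L=\operatorname{vmax}D_P.$$

*Proof* None of the conjugates above takes the value $-\infty$, and $t$ ranges over all vectors orthogonal to $\lambda$. Hence $d\in\mathbb R^m$ belongs to $D_\alpha$ exactly when, for some admissible variables,

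$$\lambda^Td=-\sum_j\lambda_jf_j^*(p_j)-\sum_j\lambda_j\,\sigma(q_j,-\alpha_j(\lambda)s).\tag{4.1}$$

Likewise, after renaming $\Lambda q$ as $q$, it belongs to $D_1$ exactly when, for some admissible variables,

$$\lambda^Td=-\sum_j\lambda_jf_j^*(p_j)-\sigma(q,-s).\tag{4.2}$$

The condition for $D_{FL}$ is (4.2) with "$\le$" in place of "$=$".

If (4.2) holds, then (4.1) holds with $q_j=\alpha_j(\lambda)q$. If (4.1) holds, sublinearity gives the condition for $D_{FL}$ with $q=\sum_j\lambda_jq_j$. If $d\in D_{FL}$, the right side of (4.2) is finite, and adding a suitable nonnegative multiple of $(1,\dots,1)^T$ to $d$ produces equality. Thus

$$D_1\subseteq D_\alpha\subseteq D_{FL}\subseteq D_1-\mathbb R^m_+.$$

Now let $S$ be any set with $D_1\subseteq S\subseteq D_1-\mathbb R^m_+$. A maximal element of $S$ lies below an element of $D_1$, so it equals that element and is maximal in $D_1$. Conversely, let $d\in\operatorname{vmax}D_1$ and $d\le d'\in S$. Choose $d''\in D_1$ with $d'\le d''$. Maximality gives $d''=d$, and hence $d'=d$.

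Therefore $\operatorname{vmax}S=\operatorname{vmax}D_1$. Taking $S=D_\alpha$ and $S=D_{FL}$ proves the first two equalities, and Theorem 3.1 gives the others. □
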